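\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm,enumitem,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gb}{\overline{\mathcal{G}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Worst-case limits of stabilizing scheduling]{Worst-Case Limits of Stabilizing Scheduling for Given Growth Rates and Disk Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

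\begin{document}

\begin{abstract}
Kundu and Quevedo stabilize $N$ discrete-time linear plants, of which only $M$ can be served at a time, by following a contractive cycle on a weighted graph. We determine how far their condition can be relaxed when each plant is described by bounds on its open-loop and closed-loop growth rates and by a disk margin. We add fractional vertices with explicit weights to their graph. If the enlarged graph has a contractive cycle, then all plants with the given data can be stabilized by a periodic policy. If it has none, we construct plants with these data, of large order and with many inputs, for which the joint state diverges from almost every initial condition under every policy, even a state-dependent one. For margins $[a_i,b_i]$ alone, the exact worst-case condition is $\sum_i a_ib_i/(a_i+b_i-1)\le M$. For plants of a fixed order $d\ge2$ under linear quadratic regulators, we find the worst-case number that can be left unserved up to absolute constant factors, with single-input counterexamples.
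\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}

In a Networked Control System (NCS) with a medium access constraint, $N$ feedback loops compete for a channel that carries $M<N$ of them at a time. A plant without access receives no input. If all plants are open-loop unstable, then their stability depends on the scheduling policy, and one wants to know how much capacity $M$ is enough.

A standard approach balances the decay rate of each closed loop against the growth rate of its open loop; see \cite{HV,Lin,K21} for continuous time. In discrete time, Kundu and Quevedo \cite{KQ} place these rates on a graph whose vertices are the $M$-element sets of plants. They show that a \emph{$T$-contractive cycle} on this graph yields a stabilizing periodic policy, and they ask what can be done when their search for such a cycle fails. A second approach allocates the channel at random and tests for mean-square stability \cite{SK}. It is related to the small-gain theory of multiplicative noise \cite{WB,Elia}, in which the robustness of a loop determines how much random loss it tolerates. Both approaches certify a particular kind of policy. When the certificate fails, some other policy may still succeed.

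We combine the two approaches into one cycle condition, and we prove that no weaker condition on the same data is sufficient. The main work lies in the converse. It requires a single time-invariant NCS that defeats all schedules, including those designed with full knowledge of the matrices and the state. Antunes and Hespanha \cite{AH} have a result in a similar spirit for $\ell_2$ gains under event-triggered sampling. There a disturbance acts against the scheduler, whereas our plants have no disturbance.

Our results are the following.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item We enlarge the graph of \cite{KQ} by fractional vertices, whose weights come from the disk margins of the loops. A contractive cycle on the enlarged graph guarantees a stabilizing periodic policy (Theorem \ref{t:suff}). The gain can be as large as possible: there are NCSs that satisfy the new condition with $M=1$, while no cycle of the original graph stabilizes them for any $M<N$ and any dwell times (Proposition \ref{p:cycles}).
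\item If the enlarged graph has no contractive cycle, then some NCS with the same rates and margins cannot be stabilized by any static or dynamic policy (Theorem \ref{t:conv}). Its order and number of inputs are allowed to be large. In particular, when only the margins are prescribed, independent random access is optimal in the worst case (Corollary \ref{c:law}).
\item The experiments of \cite{KQ} use linear quadratic regulators (LQRs). For these, with $\nu^2=\lambda_{\max}(I+R^{-1}B^\top PB)$, the worst-case share of time that a plant can spend unserved is exactly $1/(1+\nu^2)$ if its order and number of inputs are unrestricted. At order $d\ge2$ it is $1/(\nu\min\{\nu,\sqrt d\})$ up to absolute constants, for one input as well as for many (Theorem \ref{t:order}).
\end{itemize}

We set up the problem in \S\ref{s:prelim}. Sufficient conditions are given in \S\ref{s:suff} and their limits in \S\ref{s:limits}. Examples follow in \S\ref{s:ex} and open questions in \S\ref{s:concl}. The proofs are collected in \S\ref{s:proofs}.

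\emph{Notation.} We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. For $P\succ0$ we put $\norm{x}_P^2=x^\top Px$. The set of nonnegative integers is $\N_0$.

\section{Preliminaries}\label{s:prelim}

We use the model of \cite{KQ}. A \emph{scheduling policy} $\gamma$ assigns to every $t\in\N_0$ a set $\gamma(t)\subset\{1,\dots,N\}$ of $M$ elements, where $0<M<N$. The plants are
\begin{equation}\label{e:plant}
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad
u_i(t)=\begin{cases}K_ix_i(t),&i\in\gamma(t),\\0,&i\notin\gamma(t),\end{cases}
\end{equation}
with $x_i(t)\in\R^d$ and $u_i(t)\in\R^m$. Plant $i$ is \emph{served} at time $t$ if $i\in\gamma(t)$, and \emph{idle} otherwise. Its two modes are $A_{i_s}=A_i+B_iK_i$ and $A_{i_u}=A_i$, and its transition matrix from time $0$ to time $t$ is $\Phi_i(t)$. We drop the index $i$ when discussing a single plant.

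\begin{assump}\label{a:1}
Every plant satisfies $\rho(A_s)<1\le\rho(A_u)$.
\end{assump}

A policy is \emph{stabilizing} if it makes every plant globally asymptotically stable. If all $\Phi_i(T)$ are Schur stable for some $T$, then the periodic repetition of $\gamma(0),\dots,\gamma(T-1)$ is stabilizing.

\subsection{Individual plants and disk margins}

\begin{defn}\label{d:margin}
Let $0<a<1<b$. A plant has \emph{disk margin} $[a,b]$ if there are $P\succ0$, $R\succ0$ and $0<\eta<1$ such that, for all $x$ and $u$,
\begin{equation}\label{e:margin}
\norm{Ax+Bu}_P^2\le(1-\eta)\norm{x}_P^2+(u-aKx)^\top R\,(u-bKx).
\end{equation}
\end{defn}

This is the Lyapunov form of the circle criterion. It implies that $A+fBK$ is Schur stable for all complex $f$ in the disk with diameter $[a,b]$; see \cite{SPG} for background. Every stabilizing gain has such a margin, with $a$ and $b$ close enough to $1$. To a margin we attach the numbers
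\begin{equation}\label{e:abp}
\alpha=\frac{a+b}{b-a},\qquad \beta=\frac{a+b-2}{b-a},\qquad p=\frac{ab}{a+b-1}.
\end{equation}
They satisfy $\abs\beta<1<\alpha$, $\;0<p<1$ and $p\beta^2+(1-p)\alpha^2=1$.

We call a plant an \emph{LQR plant} if $K$ is the optimal gain for some weights $Q\succ0$, $R\succ0$. Equivalently, some $P\succ0$ satisfies the Bellman identity
\begin{equation}\label{e:bellman}
\norm{Ax+Bu}_P^2+\norm{x}_Q^2+\norm{u}_R^2=\norm{x}_P^2+\norm{u-Kx}_{R+B^\top PB}^2
\end{equation}
for all $x,u$. The \emph{index} of the plant is the number $\nu>1$ given by $\nu^2=\lambda_{\max}(I+R^{-1}B^\top PB)$.

\begin{fact}[cf.\ \cite{Shaked}]\label{f:lqr}
An LQR plant of index $\nu$ has disk margin $[\frac{\nu}{\nu+1},\frac{\nu}{\nu-1}]$. For this margin, $\alpha=\nu$, $\beta=1/\nu$ and $p=\nu^2/(1+\nu^2)$.
\end{fact}

To see this, use $R+B^\top PB\preceq\nu^2R$ in \eqref{e:bellman}, and note that for these $a,b$ we have $\nu^2\norm{u-Kx}_R^2-\norm{u}_R^2=(\nu^2-1)(u-aKx)^\top R(u-bKx)$.

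\begin{defn}
A \emph{profile} is a tuple $(\lambda_s,\lambda_u,a,b)$ with $0<a<1<b$ and $0<\lambda_s\le1<\lambda_u\le\alpha^2$. A plant \emph{fits} it if the plant satisfies Assumption \ref{a:1}, has disk margin $[a,b]$, and obeys $\rho(A_s)^2<\lambda_s$ and $\rho(A_u)^2<\lambda_u$.
\end{defn}

The numbers $\lambda_s,\lambda_u$ correspond to the rates of the quadratic Lyapunov-like functions in \cite{KQ}. The margin by itself forces $\rho(A_s)<1$ and $\rho(A_u)<\alpha$; see \eqref{e:onestep} below. Hence the profile $(1,\alpha^2,a,b)$ prescribes the margin only.

\begin{prob}\label{pr:1}
Given $M$ and $N$ profiles, determine whether every NCS whose plants fit these profiles, whatever $d$ and $m$ may be, admits a stabilizing policy.
\end{prob}

\subsection{NCS and a graph with fractional vertices}

The graph $\G$ of \cite{KQ} is the complete directed graph on the vectors $v\in\{0,1\}^N$ with $\sum_iv_i=M$. Let $\Gb$ be the complete directed graph on all $v\in[0,1]^N$ with $\sum_iv_i=M$. We think of $v_i$ as the rate at which plant $i$ is served while the policy stays at $v$.

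For a profile, put $g_s(\delta)=1-\delta+\delta\beta^2$ and $g_u(\delta)=1-\delta+\delta\alpha^2$, and define
\begin{equation}\label{e:weight}
\omega(\pi)=\begin{cases}
\ln\lambda_u,&\pi=0,\\
\displaystyle\max_{0\le\delta\le1}\bigl[\pi\ln g_s(\delta)+(1-\pi)\ln g_u(\delta)\bigr],&0<\pi<1,\\
\ln\lambda_s,&\pi=1.
\end{cases}
\end{equation}
The weight of a vertex $v$ is $(\omega_1(v_1),\dots,\omega_N(v_N))$. On $\G$ these are the vertex weights of \cite{KQ}. The middle line of \eqref{e:weight} is the growth rate of Kelly's log-optimal bet \cite{Kelly}.

\begin{fact}\label{f:omega}
The function $\omega$ is bounded and lower semicontinuous on $[0,1]$. For $0<\pi<1$ we have $0\le\omega(\pi)\le\ln\alpha^2$, with $\omega(\pi)=0$ if and only if $\pi\ge p$.
\end{fact}

Indeed, the bracket in \eqref{e:weight} is concave in $\delta$, vanishes at $\delta=0$, and has slope $(\alpha^2-\beta^2)(p-\pi)$ there. Also, $\omega$ is convex and hence continuous on $]0,1[$. Its limits at the two ends are $\ln\alpha^2\ge\ln\lambda_u$ and $0\ge\ln\lambda_s$.

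\begin{defn}\label{d:cycle}
A cycle through distinct vertices $v^0,\dots,v^{n-1}$ of $\Gb$, where $n=1$ is allowed, is \emph{contractive} if there are real numbers $T_j>0$ with
\begin{equation}\label{e:contr}
\sum_{j=0}^{n-1}T_j\,\omega_i(v^j_i)\le0,\qquad i=1,\dots,N.
\end{equation}
\end{defn}

\begin{rem}
A $T$-contractive cycle in the sense of \cite{KQ} is a cycle on $\G$ for which \eqref{e:contr} holds strictly, with integers $T_j$, even after nonnegative switching costs are added. It therefore remains contractive when the rates are raised slightly, and $\lambda_u$ is capped at $\alpha^2$, so that the plants fit a profile. Thus Definition \ref{d:cycle} covers every NCS that is covered by \cite[Theorem 1]{KQ}.
\end{rem}

\section{Stabilizing periodic scheduling policies}\label{s:suff}

\begin{theorem}\label{t:suff}
Let $M$ and $N$ profiles be given. If $\Gb$ has a contractive cycle, then every NCS whose plants fit the profiles admits a stabilizing periodic policy.
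\end{theorem}

One period is built by staying at $v^j$ for a long time proportional to $T_j$. During this stay the sets $\gamma(t)$ are drawn independently, with plant $i$ included with probability $v^j_i$. When the margins alone suffice, the following deterministic procedure can be used. It applies the familiar min-switching idea \cite{GC} to the transition matrices.

\begin{algorithm}[htbp]
\caption{A periodic policy from disk margins}\label{alg:1}
\begin{algorithmic}[1]
\STATE Take $P_i$ from Definition \ref{d:margin}. Set $t=0$ and $X_i=P_i^{-1}$ for all $i$.
\WHILE{$\sum_i\tr(P_iX_i)\ge1$}
\STATE Compute $\Delta_i=\tr(P_iA_{i_u}X_iA_{i_u}^\top)-\tr(P_iA_{i_s}X_iA_{i_s}^\top)$ for all $i$.
\STATE Let $\gamma(t)$ consist of $M$ indices with the largest $\Delta_i$.
\STATE Replace $X_i$ by $A_{i_s}X_iA_{i_s}^\top$ if $i\in\gamma(t)$, and by $A_{i_u}X_iA_{i_u}^\top$ otherwise. Increase $t$ by $1$.
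\ENDWHILE
\STATE Output the periodic repetition of $\gamma(0),\dots,\gamma(t-1)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:alg}
Suppose that the plants have disk margins with $\sum_ip_i\le M$, and let $\eta$ be the least of their constants in \eqref{e:margin}. Then Algorithm \ref{alg:1} returns a stabilizing policy of period at most $1+\eta^{-1}\ln(Nd)$.
\end{proposition}

A sharper analysis of the cycles on $\G$ cannot replace the fractional vertices, as the next result shows.

\begin{proposition}\label{p:cycles}
Let $N\ge2$, and let $0<a<1<b$ with $a+b>2$. There is a two-input plant with disk margin $[a,b]$, satisfying Assumption \ref{a:1}, such that the following holds for $N$ copies of it and every $M<N$. No periodic policy that goes around a cycle of distinct vertices of $\G$, with a fixed dwell time at each vertex, is stabilizing.
\end{proposition}

For $a=1/(2N)$ and $b=2$ we have $Np<1$. Algorithm \ref{alg:1} then stabilizes this NCS with $M=1$.

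\section{Limits of stabilizing scheduling}\label{s:limits}

The following converse is our main result. With Theorem \ref{t:suff} it solves Problem \ref{pr:1}, boundary cases included.

\begin{theorem}\label{t:conv}
Let $M$ and $N$ profiles be given, and suppose that $\Gb$ has no contractive cycle. Then for some $d$ and $m$ there are plants that fit the profiles, and a number $c>0$, with the following property. For Lebesgue-almost every initial state there is $c_0>0$ such that
\begin{equation}\label{e:diverge}
\max_i\norm{x_i(t)}\ge c_0e^{ct}\qquad\text{for all $t\in\N_0$ and all policies $\gamma$.}
\end{equation}
Whenever $[a_i,b_i]=[\frac{\nu_i}{\nu_i+1},\frac{\nu_i}{\nu_i-1}]$, plant $i$ can be taken to be an LQR plant of index $\nu_i$.
\end{theorem}

Since \eqref{e:diverge} holds for all sequences $\gamma$ at once, it covers randomized and state-dependent scheduling too. By a change of state and input coordinates, the LQR weights can be made $Q=5I$ and $R=I$, as in the experiments of \cite{KQ}.

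For the profiles $(1,\alpha_i^2,a_i,b_i)$ we have $\omega_i\ge0$, with equality exactly on $[p_i,1]$. A contractive cycle then exists if and only if some vertex has $v_i\ge p_i$ for all $i$. This gives a closed formula.

\begin{corollary}\label{c:law}
Let the order and the number of inputs be unrestricted. Every NCS with disk margins $[a_i,b_i]$ admits a stabilizing policy if and only if
\[
\sum_{i=1}^N\frac{a_ib_i}{a_i+b_i-1}\le M.
\]
Every NCS of LQR plants with indices $\nu_i$ admits one if and only if $\sum_i1/(1+\nu_i^2)\ge N-M$.
\end{corollary}

\begin{rem}
By \cite[Proposition 2]{KQ}, capacity $M\ge N/2$ suffices when $\lambda_{i_s}\lambda_{i_u}<1$ for all $i$. This applies to all scalar LQR plants, since they satisfy $0\le A_sA_u=1-Q/P<1$. Corollary \ref{c:law} says what remains true for general LQR plants of index $\nu$: the exact requirement is $M\ge N\nu^2/(1+\nu^2)$. So half the capacity is never enough in the worst case, but any larger share is enough once $\nu$ is close to $1$.
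\end{rem}

The plants of Theorem \ref{t:conv} are large. For LQR plants we can also account for the order, at the price of constant factors.

\begin{theorem}\label{t:order}
Let $d\ge2$ and $\nu_1,\dots,\nu_N>1$, and put $q_i=1/(\nu_i\min\{\nu_i,\sqrt d\})$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $N-M\le\frac1{66}\sum_iq_i$, then every NCS of LQR plants of order $d$ with indices $\nu_i$ admits a stabilizing periodic policy.
\item If $N-M>1296\sum_iq_i$, then there are single-input LQR plants of order $d$ with indices $\nu_i$, satisfying Assumption \ref{a:1}, for which \eqref{e:diverge} holds on a nonempty open set of initial states.
\end{enumerate}
\end{theorem}

We have not optimized the constants. Part (ii) shows that one input and order about $\nu^2$ already attain the LQR bound of Corollary \ref{c:law} on $N-M$ within a constant factor.

\section{Numerical examples}\label{s:ex}

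Both examples use the LQR margin with $\nu=1.2$, for which $p=36/61\approx0.590$.

\begin{example}
Take $N=5$ copies of
\[
A=\begin{pmatrix}1.176&0.012\\0.01&0.98\end{pmatrix},\qquad
B=\begin{pmatrix}1\\0\end{pmatrix},\qquad
K=-\tfrac{11}{30}\begin{pmatrix}0.98&0.01\end{pmatrix}.
\]
This is an LQR plant of index $1.2$, by Lemma \ref{l:normal} below with $C=\bigl(\begin{smallmatrix}0.98&0.01\\0.01&0.98\end{smallmatrix}\bigr)$. As $5p<3$, Algorithm \ref{alg:1} succeeds with $M=3$. Both modes are entrywise nonnegative, so $\rho(A_u)\ge1.176$ and $\rho(A_s)\ge0.98$. For $M\le4$, some plant is idle for at least a fifth of any period, and $1.176\cdot0.98^4>1$. Hence $\G$ has no $T$-contractive cycle for any $M<N$.
\end{example}

\begin{example}
Take $N=7$ equal profiles with $\lambda_s=0.9$ and $\lambda_u=1.44$. A contractive cycle on $\G$ needs $M\ln0.9+(7-M)\ln1.44\le0$, that is, $M\ge6$. The margins alone need $M\ge7p$, that is, $M\ge5$.

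Together they allow $M=4$. Use the seven vertices with one coordinate equal to $1$ and six equal to $1/2$, with all $T_j=1$. Since $\omega(1/2)=\ln\frac{\nu+1/\nu}{2}\approx0.01653$, the sum in \eqref{e:contr} is $\ln0.9+6\,\omega(1/2)\approx-0.0062$.

This capacity is optimal. The choice $\delta=1$ and the two endpoint values show that $\omega(\pi)\ge(1-2\pi)\ln1.44$ on $[0,1]$. So for $M\le3$ the weights of every vertex have a positive sum, and Theorem \ref{t:conv} applies.
\end{example}

\section{Concluding remarks}\label{s:concl}

With fractional vertices, the cycle condition extracts all that growth rates and disk margins can guarantee. Theorem \ref{t:conv} is a worst-case statement and does not decide whether a particular NCS is stabilizable. It shows that a better test must use further information, and Theorem \ref{t:order} quantifies the value of knowing the order. We do not know whether the exact threshold of Corollary \ref{c:law} is already forced by single-input plants.

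\section{Proofs of results}\label{s:proofs}

\subsection{Sufficiency}

Put $y=\frac{b-a}2Kx$, so that $Kx=(\alpha-\beta)y$. The last term of \eqref{e:margin} is then
\begin{equation}\label{e:square}
(u-aKx)^\top R(u-bKx)=\norm{u-\alpha y}_R^2-\norm{y}_R^2 .
\end{equation}
For $x\ne0$, the choice $u=\alpha y$ in \eqref{e:margin} shows that $\delta(x):=\norm y_R^2/((1-\eta)\norm x_P^2)$ lies in $[0,1]$. The choices $u=Kx$ and $u=0$ give
\begin{equation}\label{e:onestep}
\norm{A_sx}_P^2\le(1-\eta)g_s(\delta(x))\norm x_P^2,\qquad
\norm{A_ux}_P^2\le(1-\eta)g_u(\delta(x))\norm x_P^2 .
\end{equation}
We also use the standard fact that every vertex of $\Gb$ is a convex combination of vertices of $\G$.

\begin{proof}[Proof of Theorem \ref{t:suff}]
For each $j$ choose a distribution on $M$-element sets under which $i$ is included with probability $v^j_i$. For a large integer $k$, run phases $j=0,\dots,n-1$ in turn. Phase $j$ consists of $\lceil kT_j\rceil$ independent draws from the $j$-th distribution.

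Fix a plant and a phase. Let $\pi$ be the probability of service, $t$ the length of the phase, and $\Psi$ the transition matrix over the phase. We claim that for some $\eta'>0$ independent of $k$,
\begin{equation}\label{e:phase}
\ln\norm\Psi^2\le t(\omega(\pi)-\eta')
\end{equation}
with probability tending to $1$ as $k\to\infty$. For $\pi\in\{0,1\}$ this follows from Gelfand's formula and the strict bounds on the spectral radii.

Let $0<\pi<1$ and let $\delta^*$ attain the maximum in \eqref{e:weight}. The numbers $G_s=g_s(\delta^*)$ and $G_u=g_u(\delta^*)$ are positive, because the maximum is at least $0$. The derivative at $\delta^*$ in the direction of any $\delta\in[0,1]$ is nonpositive. As $g_s$ and $g_u$ are affine, this reads
\[
\pi\,\frac{g_s(\delta)}{G_s}+(1-\pi)\,\frac{g_u(\delta)}{G_u}\le1 .
\]
By \eqref{e:onestep} we get $\pi\norm{A_sx}_P^2/G_s+(1-\pi)\norm{A_ux}_P^2/G_u\le(1-\eta)\norm x_P^2$ for all $x$. If $\ell$ is the number of served steps in the phase, iteration gives
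\[
\EE\bigl[G_s^{-\ell}G_u^{-(t-\ell)}\norm{\Psi x}_P^2\bigr]\le(1-\eta)^t\norm x_P^2 .
\]
Sum this over a basis and apply Markov's inequality. With probability tending to $1$, we obtain $\norm\Psi^2\le(1-\eta/2)^tG_s^\ell G_u^{t-\ell}$. Since $\ell/t\to\pi$ in probability, \eqref{e:phase} follows.

There are finitely many plants and phases. So for large $k$ some outcome satisfies \eqref{e:phase} for all of them, with a common $\eta'$. By \eqref{e:contr}, at the end $T$ of the last phase we have $\ln\norm{\Phi_i(T)}^2\le-k\eta'\sum_jT_j+O(1)<0$ for all $i$. Repeat this outcome periodically.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:alg}]
Choose a vertex $v$ of $\Gb$ with $v_i\ge p_i$ for all $i$. Since $pg_s+(1-p)g_u=1$ and $g_s\le g_u$, \eqref{e:onestep} gives
\[
v_iA_{i_s}^\top P_iA_{i_s}+(1-v_i)A_{i_u}^\top P_iA_{i_u}\preceq(1-\eta)P_i .
\]
The algorithm ensures $\sum_{i\in\gamma(t)}\Delta_i\ge\sum_iv_i\Delta_i$. Hence each step multiplies $\sum_i\tr(P_iX_i)$ by at most $1-\eta$. This sum starts at $Nd$, which gives the bound on the period. On termination, $\tr(P_iX_i)=\norm{P_i^{1/2}\Phi_i(t)P_i^{-1/2}}_F^2<1$, so every $\Phi_i(t)$ is Schur stable.
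\end{proof}

\subsection{Plants with a prescribed margin}

All our examples have the following form.

\begin{lemma}\label{l:normal}
Let $C$ be a square matrix with $\norm C<1$, and let $\Pi=EE^\top\neq0$, where $E^\top E=I$. Put $D_\theta=I+(\theta-1)\Pi$ and
\[
A=D_\alpha C,\qquad B=E,\qquad K=(\beta-\alpha)E^\top C .
\]
This plant, denoted by $(C,\Pi)$, has modes $A_u=D_\alpha C$ and $A_s=D_\beta C$, and it has disk margin $[a,b]$. If $\alpha=\nu$ and $\beta=1/\nu$, then it is an LQR plant of index $\nu$.
\end{lemma}

\begin{proof}
The formula for $A_s$ is immediate. Here $y=-E^\top Cx$, and splitting along the range of $\Pi$ gives
\[
\norm{Ax+Bu}^2=\norm{Cx}^2-\norm y^2+\norm{u-\alpha y}^2 .
\]
By \eqref{e:square}, inequality \eqref{e:margin} holds with $P=I$ and $R=I$. If $\alpha=\nu$ and $\beta=1/\nu$, then $Kx=(\nu-1/\nu)y$, and the same identity can be written as
\[
\norm{Ax+Bu}^2+\norm x^2_{I-C^\top C}+\frac{\norm u^2}{\nu^2-1}=\norm x^2+\frac{\nu^2}{\nu^2-1}\norm{u-Kx}^2 .
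\]
This is \eqref{e:bellman} with $P=I$, $Q=I-C^\top C$, $R=(\nu^2-1)^{-1}I$ and $R+B^\top PB=\nu^2R$.
\end{proof}

Plants of this form are closed under direct sums. We can also raise the order and the number of inputs by appending zero blocks to $C$, on which $\Pi$ is $0$ or $I$. From now on we record the schedule of a plant by $\theta_t=\beta$ at served steps and $\theta_t=\alpha$ at idle steps.

\begin{proof}[Proof of Proposition \ref{p:cycles}]
Here $\beta>0$. Choose $0<\sigma<1/3$ with $c:=\alpha^{1/N}(1-2\sigma)>1$, and then an integer $T_0$ with $c^{T_0}\sigma^{2^N}\ge2$. Put $k=T_0!$ and let $\Gamma$ be the cyclic shift on $\R^k$. The plant is the direct sum of
\[
\left(\begin{pmatrix}1-2\sigma&\sigma\\\sigma&1-2\sigma\end{pmatrix},\ \diag(1,0)\right)
\quad\text{and}\quad
\bigl(\alpha^{-1/(2k)}\Gamma,\ \diag(1,0,\dots,0)\bigr).
\]
On the second summand $A_u^k=\sqrt\alpha\,I$, so Assumption \ref{a:1} holds.

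Consider a policy of the stated kind, with period $T$. It changes its value at most $2^N$ times per period. Fix a plant that is idle for at least $T/N$ steps per period.

Suppose that $T>T_0$. Both modes of the first summand are entrywise nonnegative. Expand the trace of $\Phi(T)$ on this summand as a sum over closed paths of indices. Keep only the path that is at index $1$ after each idle step and at index $2$ after each served step. It contributes at least $\alpha^{T/N}(1-2\sigma)^T\sigma^{2^N}\ge2$. So $\rho(\Phi(T))\ge1$.

Suppose that $T\le T_0$. Then $k$ is a multiple of $T$. On the second summand, $\Phi(k)$ is diagonal with entries $\alpha^{-1/2}\theta_t$, $0\le t<k$. One of them is $\sqrt\alpha>1$.
\end{proof}

\subsection{The converse}

We use concentration of measure on the sphere in the manner of Johnson and Lindenstrauss \cite{JL}; see \cite[Chapter 5]{Ver}. If $\Pi$ projects onto a uniformly random $j$-dimensional subspace of $\R^k$ and $\norm x=1$, then for all $s>0$
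\begin{equation}\label{e:JL}
\mathbb P\bigl(\abs{\norm{\Pi x}^2-j/k}>s\bigr)\le2e^{-c_1ks^2},
\end{equation}
where $c_1>0$ is an absolute constant. The next lemma provides one plant that grows at nearly the rate $\omega$ under all schedules simultaneously.

\begin{lemma}\label{l:key}
Fix a profile and $0<\varepsilon<\ln\lambda_u$. For every sufficiently large integer $L$ there is a plant $(C,\Pi)$ that fits the profile and satisfies
\begin{equation}\label{e:key}
\ln\norm{\Phi(nL)}^2\ge L\sum_{l=0}^{n-1}\bigl(\omega(\pi_l)-\varepsilon\bigr)
\end{equation}
for every schedule and every $n$. Here $\pi_l$ is the fraction of served steps among $lL,\dots,(l+1)L-1$.
\end{lemma}

\begin{proof}
We first build a time-varying system that runs for $L$ steps, and then turn it into a time-invariant one. Constants in $O(\cdot)$ do not depend on $L$ or on the schedule.

A \emph{chain} is a vector-valued function of $\theta\in\{\alpha,\beta\}^L$ of the form
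\[
z(\theta)=C_L\,D^{(L-1)}_{\theta_{L-1}}C_{L-1}\cdots D^{(1)}_{\theta_1}C_1\,D^{(0)}_{\theta_0}C_0,
\qquad D^{(t)}_\vartheta=I+(\vartheta-1)\Pi_t .
\]
Here $\Pi_t$ is an orthogonal projection on a Euclidean space $H_t$, the $C_t$ are matrices of compatible sizes and of norm at most $1$, and $C_0$ is a column. If $z_1,\dots,z_h$ are chains, then so is the stacked vector $h^{-1/2}(z_1,\dots,z_h)$. We write $\pi(\theta)$ for the fraction of entries of $\theta$ equal to $\beta$, and $\bar\alpha,\bar\beta$ for the two constant words.

\emph{Step 1: chains for the constant words.} The constant $\lambda_s^{L/2}$ is a chain, with all $\Pi_t=0$. Another chain is
\[
\tfrac12(\theta_0-\beta)\,\theta_1\cdots\theta_{L-1}\,(\sqrt{\lambda_u}/\alpha)^L .
\]
For it, take $C_0=(\sqrt{\lambda_u}/\alpha)^L(1,1)^\top/\sqrt2$, $\Pi_0=\diag(1,0)$ and $C_1=(1,-\beta)/\sqrt2$, and let all remaining $\Pi_t$ and $C_t$ equal $1$. This chain vanishes at $\bar\beta$. At $\bar\alpha$ it equals $\frac{\alpha-\beta}{2\alpha}\lambda_u^{L/2}\le\lambda_u^{L/2}$.

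\emph{Step 2: chains for the other words.} Fix $1\le\ell\le L-1$ and $0\le r\le L-2$. Let $\delta$ attain the maximum in \eqref{e:weight} for $\pi=\ell/L$. Put $\sigma=1-e^{-\varepsilon/4}$ and $k=L^2$. We start from a unit vector in $\R^k$ and define the chain step by step.

Steps $r$ and $r+1$ test whether $\theta_r\ne\theta_{r+1}$. Map the current vector $x$ to $(x,x)/\sqrt2$. Let $\Pi_r$ project onto the first half and $\Pi_{r+1}$ onto the second. Then apply $(x',x'')\mapsto(x'-x'')/\sqrt2$. The result is $\frac12(\theta_r-\theta_{r+1})x$. All other $C_t$ with $t\ge1$ are identities.

At each remaining step $t$, at most $2^L$ vectors $x\in\R^k$ can arrive, one for each history. Choose $\Pi_t$ so that all of them satisfy
\[
\bigl|\norm{\Pi_tx}^2-(1-\sigma)\delta\norm x^2\bigr|\le\sigma\alpha^{-2}\norm x^2 .
\]
For large $L$, uniformly in $\ell$ and $r$, this is possible by a union bound and \eqref{e:JL}, with $j=\lfloor(1-\sigma)\delta k\rfloor$ and $s=\sigma/(2\alpha^2)$. Since $\abs{\theta_t^2-1}\le\alpha^2$, we get
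\[
\norm{D^{(t)}_{\theta_t}x}^2=\norm x^2+(\theta_t^2-1)\norm{\Pi_tx}^2\ge(1-\sigma)(1-\delta+\delta\theta_t^2)\norm x^2 .
\]
The factor $1-\delta+\delta\theta_t^2$ is $g_s(\delta)$ or $g_u(\delta)$, and it is at most $\alpha^2$. The chain therefore vanishes at $\bar\alpha$ and $\bar\beta$, while for $\pi(\theta)=\ell/L$ and $\theta_r\ne\theta_{r+1}$ its squared norm is at least
\[
\tfrac14(\alpha-\beta)^2\,\alpha^{-4}\,e^{L(\omega(\ell/L)-\varepsilon/4)} .
\]

\emph{Step 3: stacking.} Let $z$ be the stack of the $2+(L-1)^2$ chains above. Its values have dimension at most $L^4$. Every nonconstant word has $\theta_r\ne\theta_{r+1}$ for some $r$. Hence
\begin{gather}
\norm{z(\bar\beta)}^2\le\lambda_s^L,\qquad\norm{z(\bar\alpha)}^2\le\tfrac12(\lambda_s^L+\lambda_u^L)\le\lambda_u^L,\label{e:upper}\\
\ln\norm{z(\theta)}^2\ge L\bigl(\omega(\pi(\theta))-\varepsilon/4\bigr)-O(\ln L)\qquad\text{for all }\theta.\notag
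\end{gather}

\emph{Step 4: scalar readouts.} Let $f=\xi/\norm\xi$, where $\xi$ is a standard Gaussian vector of the same dimension as $z$. By rotation invariance and Jensen's inequality,
\[
\EE\ln(f^\top z(\theta))^2=\ln\norm{z(\theta)}^2+\EE\ln\xi_1^2-\EE\ln\norm\xi^2\ge\ln\norm{z(\theta)}^2-O(\ln L).
\]
For large $L$ this is at least $L(\omega(\pi(\theta))-\varepsilon/2)$. There are finitely many words, and the logarithms are integrable. So the strong law of large numbers provides unit vectors $f_1,\dots,f_J$ with
\begin{equation}\label{e:readout}
\frac1J\sum_{j=1}^J\ln(f_j^\top z(\theta))^2\ge L\bigl(\omega(\pi(\theta))-3\varepsilon/4\bigr)\qquad\text{for all }\theta .
\end{equation}

\emph{Step 5: the time-invariant plant.} We use the cyclic representation of periodic systems \cite{BC}. Let $C_t$, $\Pi_t$, $H_t$ now belong to the stacked chain. On $H_0\oplus\dots\oplus H_{L-1}$, let $C^{[j]}$ map $H_{t-1}$ to $H_t$ by $C_t$ for $1\le t<L$, and $H_{L-1}$ to $H_0$ by $C_0f_j^\top C_L$. Then $\norm{C^{[j]}}\le1$. Define
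\[
C=e^{-\varepsilon/8}\bigoplus_{j=1}^JC^{[j]},\qquad\Pi=\bigoplus_{j=1}^J\bigoplus_{t=0}^{L-1}\Pi_t .
\]
Over $L$ steps with word $\theta$, the $j$-th copy of $H_{L-1}$ is mapped to itself by
\begin{equation}\label{e:return}
e^{-\varepsilon L/8}\,D^{(L-1)}_{\theta_{L-1}}C_{L-1}\cdots D^{(0)}_{\theta_0}C_0\,f_j^\top C_L .
\end{equation}
The row vector $f_j^\top C_L$ is nonzero by \eqref{e:readout}. For every $\theta$ it is a left eigenvector of \eqref{e:return}, with eigenvalue $e^{-\varepsilon L/8}f_j^\top z(\theta)$. If $\theta^0,\dots,\theta^{n-1}$ are the words in consecutive windows, it follows that
\[
\ln\norm{\Phi(nL)}^2\ge\sum_{l=0}^{n-1}\bigl(\ln(f_j^\top z(\theta^l))^2-\varepsilon L/4\bigr)\qquad\text{for each }j .
\]
Averaging over $j$ and using \eqref{e:readout} proves \eqref{e:key}.

It remains to check the profile. The margin comes from Lemma \ref{l:normal}. The matrix $A_s^L$ is block diagonal, and its blocks are cyclic rearrangements of the rank-one products \eqref{e:return} with $\theta=\bar\beta$. Its nonzero eigenvalues are thus $e^{-\varepsilon L/8}f_j^\top z(\bar\beta)$, and \eqref{e:upper} gives $\rho(A_s)^2<\lambda_s$. In the same way $\rho(A_u)^2<\lambda_u$. Finally, \eqref{e:key} for a plant that is never served gives $\rho(A_u)^2\ge\lambda_ue^{-\varepsilon}>1$.
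\end{proof}

\begin{proof}[Proof of Theorem \ref{t:conv}]
Let $Z$ be the set of $\zeta\in\R^N$ for which some vertex $v$ of $\Gb$ satisfies $\omega_i(v_i)\le\zeta_i\le\ln\alpha_i^2$ for all $i$. By Fact \ref{f:omega}, $Z$ is compact. As there is no contractive cycle, the convex hull of $Z$ does not meet the nonpositive orthant. Strict separation gives $\kappa>0$ and $\mu_i\ge0$ with $\sum_i\mu_i=1$ such that
\[
\sum_i\mu_i\,\omega_i(v_i)\ge\kappa\qquad\text{for every vertex $v$ of $\Gb$.}
\]
Apply Lemma \ref{l:key} to every profile, with a common $\varepsilon\le\kappa/2$ and a common $L$. Under any policy, the fractions of served steps of the $N$ plants in a window of length $L$ form a vertex of $\Gb$. Therefore
\[
\max_i\ln\norm{\Phi_i(nL)}^2\ge\sum_i\mu_i\ln\norm{\Phi_i(nL)}^2\ge nL\kappa/2 .
\]
Both modes of plant $i$ have norm at most $\alpha_i$. Comparing time $t$ with the next multiple of $L$, we obtain $\max_i\norm{\Phi_i(t)}\ge(\max_i\alpha_i)^{-L}e^{\kappa t/4}$ for all $t$ and $\gamma$.

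Now replace plant $i$, of order $d_i$ say, by the direct sum of $d_i$ copies of itself. Its state is a $d_i\times d_i$ matrix $X_i(t)=\Phi_i(t)X_i(0)$. Almost every $X_i(0)$ is invertible, and then $\norm{X_i(t)}_F\ge\norm{\Phi_i(t)}/\norm{X_i(0)^{-1}}$. This gives \eqref{e:diverge}. Append zero blocks so that all plants have the same $d$ and $m$. These operations preserve the spectral radii and the form $(C,\Pi)$. Lemma \ref{l:normal} then supplies the margins and the statement on LQR plants.
\end{proof}

\subsection{Plants of a given order}

\begin{lemma}\label{l:sparse}
Consider an LQR plant of order $d$ and index $\nu$, an integer $n\ge16\nu\min\{\nu,\sqrt d\}$, and $t_0\in\N_0$. Let $I_k$ consist of the $n$ consecutive times starting at $t_0+2kn$, for $k\in\N_0$. Suppose that the plant is idle at one uniformly random time in each $I_k$, independently for different $k$, and is served at all other times. Then $\Phi(t)\to0$ almost surely.
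\end{lemma}

\begin{proof}
Scale the input so that $R=I$. With $w=u-Kx$, the plant reads $x(t+1)=A_sx(t)+Bw(t)$. Summing \eqref{e:bellman} from $x(0)=0$ gives $\norm u_{\ell_2}\le\nu\norm w_{\ell_2}$. So the map $w\mapsto Kx$, whose impulse response is $h_j=KA_s^{j-1}B$ for $j\ge1$, has $\ell_2$ gain at most $\nu+1\le2\nu$.

In particular, $\sum_j\norm{h_je}^2\le4\nu^2$ for unit vectors $e$. The Hankel matrix $(h_{j+l-1})_{j,l\ge1}$ has rank at most $d$ and norm at most $2\nu$. Its squared Frobenius norm $\sum_jj\norm{h_j}_F^2$ is thus at most $4\nu^2d$. By the choice of $n$,
\begin{equation}\label{e:tail}
\sum_{j>n}\norm{h_je}^2\le4\nu^2\min\{1,d/n\}\le n/4 .
\end{equation}

Fix any $x(0)$. For $t\in I_k$ put $Y(t)=KA_s^{t-t_k}x(t_k)$, where $t_k=t_0+2kn$. Then $w(t)=-Y(t)$ at idle times, and $w(t)=0$ otherwise. Regard $Y$ and $w$ as sequences on $\bigcup_kI_k$. They satisfy $Y=Y^0+\mathcal Tw$, where $Y^0(t)=KA_s^tx(0)$. The operator $\mathcal T$ is the convolution with $h$, restricted to $\bigcup_kI_k$, with its diagonal blocks $I_k\times I_k$ removed. Hence $\norm{\mathcal T}\le4\nu$, and $\mathcal T$ involves only lags greater than $n$.

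Let $Y_k$ and $w_k$ be the parts of $Y$ and $w$ on $I_k$. Given the earlier windows, $Y_k$ is fixed, $w_k$ has mean $-Y_k/n$, and $\norm{w_k}^2$ has mean $\norm{Y_k}^2/n$. So the $Z_k=w_k+Y_k/n$ are martingale differences. Restrict all sequences to finitely many initial windows, and write $\norm\cdot_*=(\EE\norm\cdot_{\ell_2}^2)^{1/2}$. Orthogonality and \eqref{e:tail} give
\[
\Bigl\lVert\sum_k\mathcal TZ_k\Bigr\rVert_*^2=\sum_k\norm{\mathcal TZ_k}_*^2\le\sum_k\norm{\mathcal Tw_k}_*^2\le\frac n4\sum_k\norm{w_k}_*^2=\frac14\norm Y_*^2 .
\]
From $Y=Y^0-\mathcal TY/n+\sum_k\mathcal TZ_k$ and $4\nu/n\le1/4$ we get $\norm Y_*\le\norm{Y^0}_{\ell_2}+\frac34\norm Y_*$. So $\norm Y_*$ is bounded independently of the number of windows. Thus $w\in\ell_2$ almost surely, and $x(t)\to0$ because $A_s$ is Schur stable. Apply this to a basis of initial states.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:order}\,(i)]
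We round to powers of two, as is usual in pinwheel scheduling \cite{Holte}. Let $n_i$ be the least power of two with $n_i\ge16/q_i$, and number the plants so that $n_1\le n_2\le\cdots$. Form the pairs $\{2j-1,2j\}$ and assign to each the length $n_{2j}$. Since $1/n_i>q_i/32$ and $n_1\ge16$,
\[
\sum_j\frac1{n_{2j}}\ge\frac12\sum_{i\ge2}\frac1{n_i}\ge\frac{\sum_iq_i-2}{64}\ge N-M .
\]
The terms on the left are nonincreasing powers of $1/2$, so their partial sums skip no integer. We can therefore form $N-M$ disjoint groups of pairs, in each of which the reciprocal lengths add up to $1$. Plants outside these groups are always served.

For each group, Kraft's equality gives a full binary tree with one leaf per pair, where a pair of length $2^l$ lies at depth $l$. Call the sets $\{k2^l,\dots,(k+1)2^l-1\}$ the blocks of length $2^l$. Give all times to the root. Inductively, a node at depth $l$ holds one time in each block of length $2^l$, and hence two in each block of length $2^{l+1}$. An internal node passes one of these two to each child, according to a fresh fair coin.

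By induction, the time that a node at depth $l$ holds in a block of length $2^l$ is uniform on the block. It depends only on coins tossed for that block and its sub-blocks, so different blocks are independent. At a leaf, let the two plants take turns, block by block, in being idle at the time held.

Exactly one plant of each group is idle at every time, so this is a scheduling policy. By Lemma \ref{l:sparse}, almost surely $\Phi_i(t)\to0$ for all $i$. Take such an outcome and a time $T$ with $\norm{\Phi_i(T)}<1$ for all $i$, and repeat the first $T$ steps periodically.
\end{proof}

For part (ii) we need two known results. First, if $k$ is a power of two, then the Rudin--Shapiro signs $r=(r_0,\dots,r_{k-1})^\top\in\{\pm1\}^k$ satisfy $\abs{\sum_jr_j\zeta^j}\le\sqrt{2k}$ for $\abs\zeta\le1$ \cite{Rudin}. The second is the strict bounded real lemma \cite{GA}. Let $\tilde C=\bigl(\begin{smallmatrix}F&G\\H&J\end{smallmatrix}\bigr)$ with $J$ scalar. If $F$ is Schur stable and $\abs{J+H(\zeta I-F)^{-1}G}<1$ for $\abs\zeta=1$, then $\tilde C^\top\diag(X,1)\,\tilde C\prec\diag(X,1)$ for some $X\succ0$.

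\begin{proof}[Proof of Theorem \ref{t:order}\,(ii)]
Fix $\nu=\nu_i$ and $q=q_i$, and let $n(t)$ count the idle steps before time $t$. We construct a single-input plant $(C,\Pi)$ of order at most $d$, with $\alpha=\nu$, $\beta=1/\nu$ and $A_u$ unstable. For some $\Lambda>1$, every initial state in a nonempty open set will have a constant $c_0>0$ such that
\begin{equation}\label{e:single}
\norm{x(t)}\ge c_0\Lambda^{n(t)-1296qt}\qquad\text{for all $t$ and all schedules.}
\end{equation}
This suffices. Zero blocks raise the order to $d$, and Lemma \ref{l:normal} gives the LQR property. The exponents in \eqref{e:single} for the $N$ plants add up to $(N-M-1296\sum_iq_i)t$. So at each time one of them is at least a fixed positive multiple of $t$, which gives \eqref{e:diverge}.

If $\nu<36$, then $1296q>1$. The scalar plant $(\nu^{-1/2},1)$ has $\abs{x(t)}=\nu^{2n(t)-3t/2}\abs{x(0)}$, so \eqref{e:single} holds with $\Lambda=\nu^2$.

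Let $\nu\ge36$. Let $k$ be the largest power of two not exceeding $\min\{d-1,(\nu/36)^2\}$, so that $2k\ge\min\{d,(\nu/36)^2\}$. Put
\[
\sigma=\frac{18\sqrt k}{\nu}\le\frac12,\qquad\lambda=(1-\sigma)^{1/k},\qquad\kappa=\frac6{\nu-1/\nu}.
\]
Index the coordinates of $\R^k$ modulo $k$, and let $(\Gamma\xi)_j=\xi_{j+1}$. With the Rudin--Shapiro vector $r$ and the coordinate vector $e_0$, define
\[
F=\lambda\Gamma-\beta\kappa\,re_0^\top,\qquad
\tilde C=\begin{pmatrix}F&Fr\\\kappa e_0^\top&\kappa r_0\end{pmatrix},\qquad
\Pi=\diag(0,\dots,0,1).
\]

We first make $\tilde C$ a strict contraction. For $\abs\zeta\ge1$, the function
\[
g(\zeta)=\kappa e_0^\top(\zeta I-\lambda\Gamma)^{-1}r=\frac{\kappa}{\zeta}\cdot\frac{\sum_{j<k}r_j(\lambda/\zeta)^j}{1-(\lambda/\zeta)^k}
\]
satisfies $\abs g\le\kappa\sqrt{2k}/\sigma=\sqrt2/(3(1-\nu^{-2}))<1/2$. Since $\det(\zeta I-F)=(1+\beta g)\det(\zeta I-\lambda\Gamma)$, the matrix $F$ is Schur stable. The transfer function of $\tilde C$ is $\zeta\kappa e_0^\top(\zeta I-F)^{-1}r=\zeta g/(1+\beta g)$, of modulus less than $1$ on the unit circle. By the bounded real lemma, $C=W\tilde CW^{-1}$ has norm less than $1$ for some $W=\diag(X^{1/2},1)$. As $W$ commutes with $\Pi$, the plant $(C,\Pi)$ has the modes $D_\theta\tilde C$ in suitable coordinates.

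In these coordinates write the state as $(x',x'')\in\R^k\times\R$, and put $\xi=x'+rx''$. One step maps $\xi$ to $F\xi+\theta\kappa\xi_0r$. This equals
\[
\lambda\Gamma\xi\quad\text{at a served step},\qquad\lambda\Gamma\xi+6\xi_0r\quad\text{at an idle step}.
\]
Consider the set of $\xi\ne0$ with $\max_j\abs{\xi_j}\le2\min_j\abs{\xi_j}$, which has nonempty interior. A served step preserves this set and multiplies $\min_j\abs{\xi_j}$ by $\lambda$. After an idle step, all coordinates have modulus between $4\abs{\xi_0}$ and $8\abs{\xi_0}$. So the set is again preserved, and $\min_j\abs{\xi_j}$ grows by a factor of at least $4$. In particular, $A_u$ is unstable.

Finally, $1-\sigma\ge4^{-\sigma}$ for $0\le\sigma\le1/2$, so $\lambda\ge4^{-\sigma/k}$. Also $\sigma/k=18/(\nu\sqrt k)\le18\sqrt2\cdot36\,q\le1296q$. Hence \eqref{e:single} holds with $\Lambda=4$.
\end{proof}

\end{document}
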